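\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Laplace-twisted particle filters]{The number of particles required by
Laplace-twisted particle filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the particle filter twisted by a Laplace approximation, which is used
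for exact Bayesian inference in state space models. Standard theory suggests
that the number of particles should grow linearly in the number of observations
$T$. We prove that for stochastic volatility and Poisson models, with data from
the model, no polynomial is enough. The critical number is
$\exp\{(c_*+o(1))(\log T)^{3/2}\}$, with an explicit constant $c_*$. With
polynomially many particles the log-likelihood is underestimated by at least
$T^{1-o(1)}$, although polynomially many suffice for the bootstrap filter. There
is no log-normal regime: given the data, the ratio of the estimator to the
likelihood is asymptotically deterministic, and tuning by the spread of pilot
runs makes this ratio tend to zero. We then show that a small change of the
twisting restores linear growth. With $m$ particles, the relative variance is at
most $(1+C/m)^T-1$ for stable linear-Gaussian dynamics, every log-concave
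observation density and every data sequence, where $C$ depends only on the
dynamics.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Exact Bayesian inference in state space models often rests on the unbiased
likelihood estimator of a particle filter. The estimator may be used inside a
pseudo-marginal or delayed acceptance Markov chain Monte Carlo (MCMC) algorithm,
or as an importance sampling (IS) type correction of an approximate chain. In
each case, the cost is governed by the number of particles $m$ that a series of
length $T$ requires.

Vihola, Helske and Franks \cite{vhf} reduce this cost by drawing the particles
from a Laplace approximation of the smoothing distribution. Their filter, the
$\psi$-APF, was the method of choice in their experiments. They note that the
weights of Laplace-based IS can be highly variable, and leave open whether the
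$\psi$-APF inherits the problem. The usual expectation is that resampling turns
the exponential cost of IS into a linear number of particles, and that a good
proposal then improves the constant.

We show that this expectation fails for the stochastic volatility model of
\cite{vhf} and for Poisson counts, and we determine what happens instead.
\begin{enumerate}
\item The $\psi$-APF has a sharp threshold at $\log m=c_*(\log T)^{3/2}$
  (Theorem \ref{thm:threshold}). It is therefore asymptotically worse than the
  bootstrap filter by more than any power of $T$.
\item Replication does not reveal the error. The unbiased estimator can
  concentrate at any prescribed fraction of the likelihood
  (Theorem \ref{thm:limit} and Corollary \ref{cor:tuning}).
\item A defensive component that follows the mode of the smoothing distribution
  makes $m=O(T)$ sufficient (Theorem \ref{thm:linear}). This holds for
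  multivariate states and all log-concave observation densities, uniformly over
  all data.
\end{enumerate}
The reason for the threshold is simple to describe. Among $T$ observations, a
few make the log-likelihood very steep on one side of the mode and linear on the
other. At such times, the smoothing distribution reaches of the order of
$(\log T)^{3/4}$ proposal standard deviations, whereas $m$ Gaussian draws reach
only about $\sqrt{2\log m}$. Resampling cannot select values that were never
proposed.

\subsection{Related work}

Under strong mixing conditions, the relative variance of the likelihood
estimator stays bounded when $m\propto T$ \cite{cerou,alv}, and the estimator is
asymptotically log-normal \cite{berard}. The log-normal limit underlies the
standard tuning rules \cite{dpdk,sherlock}, which were used in \cite{vhf}, and
also metamodels for simulated log-likelihoods \cite{park}. On non-compact
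spaces, Whiteley \cite{whiteley} proves linear growth under drift and
minorisation conditions that must hold uniformly over the observed values, and
\cite{dmo} controls asymptotic variances for stationary data. These are the
results closest to Theorem \ref{thm:linear}. That theorem places no condition on
the data or on how informative they are, but it requires log-concavity and a
particular filter. Filter stability in the same class of models is studied in
\cite{whiteley-w}, through contraction properties like the one in
Appendix \ref{app:limit}.

Gaussian proposals from local expansions go back at least to \cite{ps,dga}, and
versions that look ahead are developed in \cite{gjl,heng,lhv}. It is known that
Gaussian importance weights in such models may have infinite variance
\cite{ksc,ptsk}. That fact does not determine the number of particles, since IS
can be accurate with infinite variance \cite{cd}. We are not aware of an earlier
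superpolynomial lower bound for these filters. We follow Chatterjee and Diaconis
\cite{cd} in measuring the error by the target mass on which the weights exceed
the sample size. Theorem \ref{thm:limit} is a particle filter analogue of the
classical fact that sums with tail index one concentrate around a truncated mean
\cite{feller}.

The repair combines two known devices: defensive mixtures \cite{hesterberg},
which are used for twisting functions in \cite{gjl}, and tangent bounds for
log-concave observation densities \cite{ps}. We take the tangents at the joint
mode, which is what makes the bound uniform in the data.

\subsection{Outline}

Section \ref{sec:model} describes the models and the filters, and Section
\ref{sec:notation} fixes notation and states a variance bound. The threshold is
given in Section \ref{sec:threshold}, the limit law in Section \ref{sec:limit}
and the repair in Section \ref{sec:linear}. Section \ref{sec:discussion}
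discusses the scope of the results. The longer proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The models and the particle filters}\label{sec:model}

Let $Z_{1:T}$ be a Gaussian Markov chain in $\R^d$ with mean $\nu$ and block
tridiagonal precision matrix $\Omega$. Given $Z_{1:T}$, the observations $Y_t$
are independent with densities $g_t(\,\cdot\mid Z_t)$. We write $p(z,y)$ for the
joint density and $L=\int p(z,y)\,\ud z$ for the likelihood. The hyperparameters
are fixed, except in Corollary \ref{cor:mcmc}.

\begin{assumption}\label{a:lc}
We have $\lambda I\preceq\Omega\preceq\Lambda I$ for constants
$0<\lambda\le\Lambda$, and each function $z\mapsto g_t(y_t\mid z)$ is positive
and log-concave.
\end{assumption}

A stationary vector autoregression of order one with non-singular noise
satisfies the first condition, with constants independent of $T$.

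Let $\hat z$ maximise $p(\,\cdot\,,y)$. There are subgradients $u_t$ of
$-\log g_t(y_t\mid\cdot\,)$ at $\hat z_t$ such that $\Omega(\hat z-\nu)+u=0$. The
functions
\[
 B_t(x):=-\log g_t(y_t\mid\hat z_t+x)+\log g_t(y_t\mid\hat z_t)-u_t^\top x
\]
are convex and non-negative, with $B_t(0)=0$. The linear terms cancel in the
recentred model, so that
\begin{equation}\label{eq:recentre}
 p(\hat z+x,y)\propto\mu(x)\prod_{t=1}^Te^{-B_t(x_t)}
\end{equation}
with a known constant. Here $\mu$ is the $N(0,\Omega^{-1})$ density, and we
denote its initial law by $\mu_1$ and its transitions by $\mu_t$. We write $\pi$
for the smoothing distribution in the coordinates $x$, and $\pi_t$ for its
marginals.

\subsection{An algorithmic description}

Let the proposals $M_t$ and the potentials $G_t>0$ be such that
$\prod_tM_t(x_t\mid x_{t-1})G_t(x_t)=L\pi(x)$.

\begin{algorithm}[Particle filter]\label{alg:pf}
Draw $X_1^{(1)},\ldots,X_1^{(m)}$ independently from $M_1$. For $t=2,\ldots,T$,
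and independently for $i=1,\ldots,m$, choose an ancestor $j$ with probability
proportional to $G_{t-1}(X_{t-1}^{(j)})$ and draw
$X_t^{(i)}\sim M_t(\,\cdot\mid X_{t-1}^{(j)})$. With $\bar X_t^{(i)}$ the
ancestral path of $X_t^{(i)}$, return
\[
 U:=\prod_{t=1}^T\frac1m\sum_{i=1}^mG_t(X_t^{(i)})
 \qquad\text{and}\qquad
 \zeta(F):=U\,\frac{\sum_iG_T(X_T^{(i)})F(\bar X_T^{(i)})}{\sum_iG_T(X_T^{(i)})}.
\]
\end{algorithm}

The output is properly weighted \cite{delmoral,vhf}: for fixed data,
\begin{equation}\label{eq:proper}
 \E[\zeta(F)]=L\pi(F)\qquad\text{for all }F\ge0.
\end{equation}
Given bounded positive functions $\psi_1,\ldots,\psi_T$, the \emph{twisted
filter} \cite{gjl} for the model \eqref{eq:recentre} uses
\begin{equation}\label{eq:twist}
 M_t(x'\mid x)\propto\mu_t(x'\mid x)\psi_t(x'),\qquad
 G_t(x)\propto e^{-B_t(x)}\frac{(\mu_{t+1}\psi_{t+1})(x)}{\psi_t(x)},
\end{equation}
where $\mu_{T+1}\psi_{T+1}\equiv1$. Constant factors in $G_t$ do not affect
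$U/L$.

\subsection{The $\psi$-APF for volatilities and counts}

The negative results concern the following models.

\begin{assumption}\label{a:model}
The chain $(Z_t)$ is a stationary scalar autoregression,
$Z_{t+1}\mid Z_t\sim N(\nu+\phi(Z_t-\nu),\sigma^2)$, with $0\le\phi<1$ and
stationary variance $v=\sigma^2/(1-\phi^2)$. The data are generated from the
model, and one of the following holds:
\begin{enumerate}
\item[(G)] $Y_t\mid Z_t$ is Gamma with shape $\alpha>0$ and mean $e^{Z_t}$.
\item[(P)] $Y_t\mid Z_t$ is Poisson with mean $e^{Z_t}$.
\end{enumerate}
\end{assumption}

The stochastic volatility model is case (G) with $\alpha=1/2$, where $Y_t$ is
the squared return. In case (P) we reflect the coordinates, $x=\hat z-z$, which
leaves $\mu$ unchanged. In both cases we then have $B_t=h_tb$, where
$b(x):=e^{-x}-1+x$, and the curvatures $h_t>0$ satisfy
\begin{equation}\label{eq:mode}
\begin{aligned}
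 \text{(G)}\qquad&h_t=\alpha y_te^{-\hat z_t},&\qquad
   \big(\Omega(\hat z-\nu)\big)_t&=h_t-\alpha,\\
 \text{(P)}\qquad&h_t=e^{\hat z_t},&
   \big(\Omega(\hat z-\nu)\big)_t&=y_t-h_t.
\end{aligned}
\end{equation}

The Laplace approximation replaces $b(x)$ by $x^2/2$. The $\psi$-APF of
\cite{vhf} proposes from the conditionals of this approximation. It is the
filter \eqref{eq:twist} with $\psi_t(x)=e^{-a_tx^2/2}$, where $a_T=h_T$ and
$a_t=h_t+\phi^2a_{t+1}/(1+\sigma^2a_{t+1})$. Thus
$h_t\le a_t\le h_t+\sigma^{-2}$, and
\begin{equation}\label{eq:apf}
 M_t(\,\cdot\mid x)=N\Big(\frac{\phi x}{1+\sigma^2a_t},
   \frac{\sigma^2}{1+\sigma^2a_t}\Big),\qquad
 G_t(x)\propto e^{h_t(x^2/2-b(x))},
\end{equation}
with $M_1=N(0,v/(1+va_1))$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec:notation}

We write $\ell:=\log T$ and $x_+:=\max\{x,0\}$. Limits are taken as
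$T\to\infty$, and limit statements under Assumption \ref{a:model} refer to the
joint law of the data and the algorithm. All other statements are for fixed
data. The constants $c,C>0$ may change from line to line, and never depend on
$T$, $m$, time indices or the data. We write $f\asymp g$ if $cg\le f\le Cg$. The
standard Gaussian measure on $\R^d$ is $\gamma$.

For a Markov chain $(\tilde X_t)$ with transitions $M_t$, and $s\le u\le T+1$,
let
\[
 K_{s,u}f(x):=\E\Big[f(\tilde X_u)\prod_{t=s}^{u-1}G_t(\tilde X_t)
   \Bigm|\tilde X_s=x\Big],
\]
where only $f=\one$ is used if $u=T+1$. Put $L_s:=M_1K_{1,s}\one$, so that
$L_{T+1}=L$. The distribution $\eta_s(f):=M_1K_{1,s}f/L_s$ is the law of a
particle at time $s$ in the limit of infinitely many particles. Define
\[
 r_{s,u}:=\frac{K_{s,u}\one}{\eta_s(K_{s,u}\one)}=\frac{L_s}{L_u}K_{s,u}\one,
 \qquad w_s:=r_{s,T+1}=\frac{\ud\pi_s}{\ud\eta_s},
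 \qquad \bar w_s:=\max_{u>s}r_{s,u}.
\]

The next lemma is a form of the second moment calculations in \cite{cerou,alv}.
We evaluate the functions $\bar w_t$ along a smoothing trajectory instead of
taking their suprema, which may be infinite. The proof is in Appendix
\ref{app:pf}.

\begin{lemma}\label{lem:var}
For Algorithm \ref{alg:pf} and $0\le F\le1$,
\[
 \Var\Big(\frac{\zeta(F)}{L}\Big)\le
 \int F(x)\Big[\prod_{t=1}^T\Big(1+\frac{\bar w_t(x_t)}{m}\Big)-1\Big]\pi(\ud x).
\]
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:l1}
 \E|U/L-1|\le(e^\delta-1)^{1/2}
   +2\pi\Big(\sum_t\bar w_t(x_t)>\delta m\Big).
\end{equation}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The critical number of particles}\label{sec:threshold}

The results of this section are proved in Appendix \ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
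Suppose Assumption \ref{a:model} holds, and let
\[
 c_*:=\frac{4\sqrt{2v}}{27}\quad\text{in case (G)},\qquad
 c_*:=\sqrt{\frac{2v}{27}}\quad\text{in case (P)}.
\]
The $\psi$-APF with $m=m_T$ particles satisfies the following.
\begin{enumerate}
\item If $\log m\le c_*(r\log T)^{3/2}$ for some $r\in(0,1)$, then for every
  $\epsilon>0$,
  \[
   \P\big(\log(U/L)\le-T^{1-r-\epsilon}\big)\to1.
  \]
\item If $\liminf\,(\log m)/(\log T)^{3/2}>c_*$, then $\E|U/L-1|\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Regarding part (i):
\begin{enumerate}
\item If $m$ is polynomial in $T$, then $r$ may be taken arbitrarily small.
\item The proof uses only \eqref{eq:proper} and the form of $M_t$. It therefore
  covers every unbiased resampling scheme, IS without resampling, and averages
  of independent filters with $m$ particles in total.
\item If the proposal variances are multiplied by a constant $\tau\ge1$, the
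  same proof applies with $c_*/\tau$ in place of $c_*$.
\end{enumerate}
\end{remark}

Running many MCMC iterations does not make up for too few particles.

\begin{corollary}\label{cor:mcmc}
Let $\theta=(\nu,\phi,\sigma)$ be drawn from any prior on
$\R\times[0,1)\times(0,\infty)$, and let Assumption \ref{a:model} hold given
$\theta$. Consider an algorithm which runs $\psi$-APFs at adaptively chosen
values of $\theta$, and returns pairs $(\theta,z_{1:T})$ in which each $z_t$ is a
time $t$ particle of a filter run at $\theta$. Suppose that it generates at most
$N_T$ particles in total, where $\log N_T=o((\log T)^{3/2})$. Then there is a
data-dependent set $A$ whose joint posterior probability tends to zero in
probability, and which contains all the returned pairs with probability tending
to one.
\end{corollary}

The IS type, pseudo-marginal and delayed acceptance estimators built on the
$\psi$-APF are all of this form. With a polynomial budget, each of them
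estimates the probability of $A$ as one.

The next result places two other filters relative to the threshold. The
\emph{one-step Laplace filter} \cite{dga} proposes $z_t$ from the Laplace
approximation of $p(z_t\mid z_{t-1},y_t)$, and corrects with the usual weights.

\begin{proposition}\label{prop:others}
Suppose Assumption \ref{a:model} holds.
\begin{enumerate}
\item The bootstrap filter with $m\ge T^8$ satisfies $\E|U/L-1|\to0$.
\item The one-step Laplace filter satisfies $U/L\to0$ in probability if
  $\limsup\,(\log m)/(\log T)^{3/2}<c_*\sqrt{1-\phi^2}$.
\end{enumerate}
\end{proposition}

The exponent in (i) is crude, and serves only to separate the bootstrap filter
from the other two.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A degenerate limit law and tuning by pilot runs}\label{sec:limit}

In the log-normal regime, the bias of $\log U$ is minus one half of its
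variance, so the spread of pilot runs measures the whole error. The $\psi$-APF
has no such regime. For real $n>0$, define
\[
 q(n):=\pi\big(w_t(x_t)\le n\text{ for all }t\big),
\]
which is a function of the data alone.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{a:model}, the $\psi$-APF satisfies, for every
$\epsilon>0$,
\[
 \sup_{m\ge1}\P\big(|U/L-q(m)|>\epsilon\bigm|Y_{1:T}\big)\to0
 \qquad\text{in probability}.
\]
\end{theorem}

\begin{corollary}\label{cor:tuning}
In the setting of Theorem \ref{thm:limit}, let $m$ depend on the data, and let
$U'$ be an independent replicate of $U$.
\begin{enumerate}
\item For every $\varrho\in(0,1)$, $m$ can be chosen so that $U/L\to\varrho$ in
  probability.
\item If $\P(|\log U-\log U'|>\delta\mid Y_{1:T})\ge\delta$ with probability
  tending to one, for a fixed $\delta>0$, then $U/L\to0$ in probability.
\end{enumerate}
\end{corollary}

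Both results are proved in Appendix \ref{app:limit}. By (i), replicates can
agree with each other to any accuracy and still be wrong by a large factor. By
(ii), a rule that aims at a typical spread of order one in $\log U$ selects too
few particles. The limit in (i) is compatible with $\E[U]=L$, because the
missing part of the mean is carried by runs of vanishing probability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A linear number of particles for all data}\label{sec:linear}

We return to the general setting of Assumption \ref{a:lc}, with arbitrary data.

\begin{definition}[Admissible twisting]
A twisting is \emph{admissible} if each $\psi_t$ is a convergent sum of positive
log-concave functions, all of which are maximal at $0$. Its \emph{mismatch} is
\[
 \kappa:=\max_t\ \sup_{x\in\R^d}\ e^{-|x|}\,
 \frac{e^{-B_t(x)}/\gamma(e^{-B_t})}{\psi_t(x)/\gamma(\psi_t)}.
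\]
\end{definition}

The mismatch involves one observation at a time. It does not ask $\psi_t$ to
approximate the likelihood of later observations.

\begin{theorem}\label{thm:linear}
Suppose Assumption \ref{a:lc} holds. There is $C=C(d,\lambda,\Lambda)$ such that
the filter \eqref{eq:twist} with any admissible twisting satisfies
\[
 \Var(U/L)\le\Big(1+\frac{C\kappa}{m}\Big)^T-1
 \qquad\text{for all }T,\ m\text{ and }y_{1:T}.
\]
\end{theorem}

The choice $\psi_t=e^{-B_t}$ has $\kappa=1$, but the integrals in
\eqref{eq:twist} are then usually intractable. Gaussian mixtures are enough.

\begin{proposition}\label{prop:twist}
\leavevmode
\begin{enumerate}
\item For the models (G) and (P) with arbitrary data, and $0<\delta\le1$, the
  twisting
  \begin{equation}\label{eq:repair}
   \psi_t(x)=e^{-a_tx^2/2}+\delta(1+a_t)^{-1/2}
  \end{equation}
  is admissible, with $\kappa\le C/\delta$, where $C$ depends only on $\sigma$.
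\item Under Assumption \ref{a:lc}, there are positive definite matrices $H_t$,
  each determined by $B_t$, such that
  $\psi_t(x)=\sum_{j\ge1}\exp\{-j-x^\top H_tx/(2j^2)\}$ is admissible, with
  $\kappa$ bounded in terms of $d$ alone.
\end{enumerate}
\end{proposition}

The proofs are in Appendix \ref{app:lc}.

\begin{remark}
Setting $\delta=0$ in \eqref{eq:repair} gives the $\psi$-APF. For $\delta>0$ the
proposal gains one Gaussian component, which in the original coordinates is
$N(\hat z_t+\phi(z_{t-1}-\hat z_{t-1}),\sigma^2)$.

The linear order in Theorem \ref{thm:linear} cannot be improved. For independent
states, $U$ is a product of independent averages, and
$\Var(U/L)=\prod_t(1+\chi_t^2/m)-1$, where $\chi_t^2$ is the chi-squared
divergence of $\pi_t$ from $M_t$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}

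A Laplace approximation supplies a mode and a curvature. Our results separate
their roles. Recentring at the mode takes sufficient account of later
observations to give linear growth, whatever the data. Using the curvature to
set the tails of the proposal destroys even polynomial growth.

For the IS type estimator of \cite{vhf}, Theorem \ref{thm:linear} bounds the
conditional second moment of each weight by $e^{C\kappa T/m}$ times its squared
conditional mean. If the constants are uniform in the hyperparameters, the
moment condition of their central limit theorem then reduces, for bounded
functions, to square integrability of the marginal weights.

The negative results are asymptotic, and we report no experiments. To leading
order, the threshold exceeds $T$ when $\log T>729/(32v)$ in case (G) and
$\log T>27/(2v)$ in case (P), and lower order terms matter at realistic sizes.
There is thus no conflict with the good performance observed in \cite{vhf}.
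Corollary \ref{cor:mcmc} concerns the joint posterior, and we have not bounded
the error in the hyperparameter marginal from below. The lower bounds do not
cover twistings fitted by simulation \cite{gjl,heng}. Finally, the constant in
Theorem \ref{thm:linear} grows quickly with $d$ and $\Lambda/\lambda$, and
Assumption \ref{a:lc} does not hold uniformly in $T$ for random walk dynamics.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Properties of particle filters}\label{app:pf}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $\E_x$ refer to the conditional particle filter, in which the first particle
follows the path $x_{1:T}$ and the other $m-1$ are generated as in Algorithm
\ref{alg:pf}. The change of measure behind particle MCMC \cite{adh,alv} states
that
\begin{equation}\label{eq:spine}
 \E[\zeta(F)\Psi]=L\int F(x)\,\E_x[\Psi]\,\pi(\ud x)
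\end{equation}
for every function $\Psi\ge0$ of the particle system that does not depend on the
labelling of the particles.

Let $U_t$ be the product of the first $t-1$ factors of $U$. For a function
$f\ge0$ of paths of length $t$, put
$\Gamma_t(f):=U_tm^{-1}\sum_if(\bar X_t^{(i)})$, and extend $K_{s,u}$ to
functions of paths in the natural way. If $\mathcal F_t$ is generated by the
particle system up to time $t$, then
\[
 \E_x[\Gamma_t(f)\mid\mathcal F_{t-1}]
 =\Big(1-\frac1m\Big)\Gamma_{t-1}(K_{t-1,t}f)+\frac{U_t}{m}f(x_{1:t}),
\]
with $M_1(f)$ in place of $\Gamma_0(K_{0,1}f)$. Dropping the factor $1-1/m$ and
iterating gives
\[
 \E_x[\Gamma_u(f)]\le M_1K_{1,u}f
   +\frac1m\sum_{s=1}^u\E_x[U_s]\,K_{s,u}f(x_{1:s}).
\]
Write $e_s:=\E_x[U_s]/L_s$. The choice $f=G_u$ and induction on $u$ yield
\[
 e_{u+1}\le1+\frac1m\sum_{s=1}^ue_s\bar w_s(x_s)
 \le\prod_{s=1}^u\Big(1+\frac{\bar w_s(x_s)}{m}\Big).
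\]
The choice $f=G_TF$, with $F\le1$, then gives
\[
 \frac{\E_x[\zeta(F)]}{L}\le\pi(F)+\prod_{s=1}^T
   \Big(1+\frac{\bar w_s(x_s)}{m}\Big)-1.
\]
The variance bound follows from \eqref{eq:spine} with $\Psi=\zeta(F)$. For
\eqref{eq:l1}, let $A=\{\sum_t\bar w_t(x_t)\le\delta m\}$. Apply the variance
bound to $\zeta(\one_A)$ and \eqref{eq:proper} to $\zeta(\one_{A^c})$.
\end{proof}

The $\psi$-APF has a monotonicity property, which controls the upper tail of its
particles for every $m$.

\begin{lemma}\label{lem:mono}
Consider the filter \eqref{eq:apf} with $\phi\ge0$, and let $f\ge0$ be
non-decreasing.
\begin{enumerate}
\item The functions $K_{s,u}\one$ and $K_{s,u}f/K_{s,u}\one$ are non-decreasing.
\item If $f$ is bounded, then $\E[f(X_u^{(i)})]\le\eta_u(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H_s:=K_{s,u}\one$ and $f_s:=K_{s,u}f/H_s$. The density $M_{s+1}(x'\mid x)$
is $e^{\phi xx'/\sigma^2}$ times a function of $x$ and a function of $x'$. It
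has a monotone likelihood ratio, and so it maps non-decreasing functions to
non-decreasing functions. The same holds for the kernel proportional to
$M_{s+1}(x'\mid x)H_{s+1}(x')$, which maps $f_{s+1}$ to $f_s$. Moreover,
$H_s=G_s\cdot M_{s+1}H_{s+1}$ and $(\log G_s)'=h_sb\ge0$. Backward induction
proves (i).

For (ii), let $\rho_s:=\sum_i(H_sf_s)(X_s^{(i)})/\sum_iH_s(X_s^{(i)})$ and
$\rho_0:=\eta_u(f)$. Given $\mathcal F_{s-1}$, the particles at time $s$ are
independent with a common law $\Phi$, and $\Phi(H_sf_s)/\Phi(H_s)=\rho_{s-1}$. By
symmetry, $\E[\rho_s\mid\mathcal F_{s-1}]=\Phi(H_s\chi f_s)$, where
\[
 \chi(x):=\E\Big[\frac{m}{H_s(x)+\sum_{i\ge2}H_s(X_s^{(i)})}
   \Bigm|\mathcal F_{s-1}\Big]
\]
is non-increasing and $\Phi(H_s\chi)=1$. The functions $\chi$ and $f_s$ are
oppositely ordered, so their covariance under the law proportional to $H_s\Phi$
is non-positive. Hence $\E[\rho_s\mid\mathcal F_{s-1}]\le\rho_{s-1}$. The claim
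follows because $\rho_u=m^{-1}\sum_if(X_u^{(i)})$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs about recentred log-concave models}\label{app:lc}

In this appendix, constants depend only on $d$, $\lambda$ and $\Lambda$. Call a
function \emph{centred} if it is finite, convex and non-negative, and vanishes
at $0$. We first show that every coordinate stays close to the joint mode. The
exponential weights in the proof are the device of Combes and Thomas \cite{ct}.

\begin{lemma}\label{lem:local}
Let $\Omega$ be block tridiagonal with $\lambda I\preceq\Omega\preceq\Lambda I$,
let $V_t$ be centred, and let $X$ have density proportional to
$\exp\{-x^\top\Omega x/2-\sum_tV_t(x_t)\}$. Then $\E|X_s|^2\le C$ for every $s$.
\end{lemma}

\begin{proof}
Choose $a>0$ with $\cosh(a/2)=1+\lambda/(2\Lambda)$, and let $D$ be block
diagonal with blocks $e^{-a|t-s|}I$. For $\epsilon\ge0$, substitute
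$x\mapsto e^{\epsilon D}x$ in the normalising integral. Each $V_t$ is
non-decreasing along rays from the origin, so
\[
 e^{-\epsilon\operatorname{tr}D}\le
 \E\exp\big\{-\tfrac12X^\top(e^{\epsilon D}\Omega e^{\epsilon D}-\Omega)X\big\},
\]
with equality at $\epsilon=0$. Differentiating at $0$, which the Gaussian tails
allow, gives $\E[X^\top D\Omega X]\le\operatorname{tr}D\le C$.

Let $\Omega^\circ$ be $\Omega$ with its diagonal blocks removed, so that
$\|\Omega^\circ\|\le\Lambda$. The symmetric part of $D^{1/2}\Omega D^{-1/2}$ is
$\Omega+(\cosh(a/2)-1)\Omega^\circ\succeq(\lambda/2)I$. Therefore
$x^\top D\Omega x\ge(\lambda/2)x^\top Dx\ge(\lambda/2)|x_s|^2$.
\end{proof}

\begin{lemma}\label{lem:messages}
Let $V_t$ be centred. Let $p_s$ be proportional to the density of $x_s$ under
$\mu(x)\prod_{t<s}e^{-V_t(x_t)}$, and let $\beta_s(x)$ be proportional to
$\E_\mu[\prod_{t>s}e^{-V_t(X_t)}\mid X_s=x]$, normalised by
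$p_s(0)=\beta_s(0)=1$. Then $p_s$ and $\beta_s$ are log-concave,
$|\nabla\log p_s(x)|+|\nabla\log\beta_s(x)|\le C(1+|x|)$, and
\begin{equation}\label{eq:messages}
 ce^{-\Lambda|x|^2}\le\beta_s(x)\le e^{C|x|},\qquad
 ce^{-\Lambda|x|^2}\le p_s(x)\le e^{C|x|-\lambda|x|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Marginals of log-concave functions are log-concave \cite{prekopa}. Hence
$\beta_s(x)$ and $p_s(x)e^{\lambda|x|^2/2}$ are log-concave. Let `$+$' denote the
indices above $s$, and put $R:=\Omega_{s+}\Omega_{++}^{-1}\Omega_{+s}$, so that
$0\preceq R\preceq\Omega_{ss}\preceq\Lambda I$. Expanding the Gaussian densities,
\[
 \beta_s(x)=e^{-x^\top Rx/2}\,\E\big[e^{-x^\top\Omega_{s,s+1}X'_{s+1}}\big],\quad
 p_s(x)=e^{-x^\top(\Omega_{ss}-R)x/2}\,
   \E\big[e^{-x^\top\Omega_{s,s-1}X''_{s-1}}\big].
\]
Here $X'$ and $X''$ are as in Lemma \ref{lem:local}, for the principal
submatrices of $\Omega$ on the indices above and below $s$. Factors referring to
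an empty set of indices are omitted. The expectations are smooth and log-convex
in $x$, so the Hessians of $\log\beta_s$ and $\log p_s$ are at least
$-\Lambda I$. Their gradients at $0$ are bounded by Lemma \ref{lem:local}. The
claims follow from Taylor's formula.
\end{proof}

\begin{lemma}\label{lem:ratio}
For an admissible twisting and $s<u\le T+1$,
\[
 ce^{-\Lambda|x|^2}\le
 r_{s,u}(x)\,\frac{\psi_s(x)/\gamma(\psi_s)}{e^{-B_s(x)}/\gamma(e^{-B_s})}
 \le Ce^{C|x|}.
\]
Moreover, $\pi_s(x)\le Ce^{-B_s(x)-\lambda|x|^2/4}/\gamma(e^{-B_s})$.
\end{lemma}

\begin{proof}
Let $p_s$ be as in Lemma \ref{lem:messages} with $V_t=B_t$, and let
\[
 \beta(x)\propto\E_\mu\Big[\psi_u(X_u)\prod_{s<t<u}e^{-B_t(X_t)}
   \Bigm|X_s=x\Big],\qquad\beta(0)=1,
\]
where the factor $\psi_u$ is omitted if $u=T+1$. By admissibility, $\beta$ is a
convex combination of functions of the form $\beta_s$, so it satisfies the same
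bounds \eqref{eq:messages}. The products in \eqref{eq:twist} telescope, giving
$\eta_s\propto p_s\psi_s$ and $K_{s,u}\one\propto e^{-B_s}\beta/\psi_s$. Thus
\[
 r_{s,u}=\frac{e^{-B_s}\beta}{\psi_s}\cdot
   \frac{\int p_s\psi_s}{\int p_se^{-B_s}\beta}.
\]
If $f\ge0$ is non-increasing along rays and $a>a'>0$, then by scaling
\[
 (a'/a)^{d/2}\int fe^{-a'|x|^2}\ud x\le\int fe^{-a|x|^2}\ud x
 \le\int fe^{-a'|x|^2}\ud x.
\]
Both $p_s$ and $p_s\beta$ lie between $ce^{-2\Lambda|x|^2}$ and
$Ce^{-\lambda|x|^2/4}$. It follows that $\int p_s\psi_s\asymp\gamma(\psi_s)$ and
$\int p_se^{-B_s}\beta\asymp\gamma(e^{-B_s})$, which proves the first claim. The
second follows because $\pi_s\propto p_se^{-B_s}\beta$ when $u=T+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Lemma \ref{lem:ratio} gives $\bar w_t(x)\le C_0\kappa e^{C_0|x|}$ for a constant
$C_0$. By Lemma \ref{lem:var}, with $X\sim\pi$,
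\[
 \E[(U/L)^2]\le\sum_{S\subset\{1,\ldots,T\}}\Big(\frac{C_0\kappa}{m}\Big)^{|S|}
   \E\big[e^{F_S(X)}\big],\qquad F_S(x):=C_0\sum_{t\in S}|x_t|.
\]
The density $\pi$ is $\lambda$-strongly log-concave, so every Lipschitz function
$F$ satisfies $\pi(e^F)\le\exp\{\pi(F)+\|F\|_{\mathrm{Lip}}^2/(2\lambda)\}$
\cite{ledoux}. We have $\|F_S\|_{\mathrm{Lip}}^2\le C_0^2|S|$, and
$\pi(F_S)\le C|S|$ by Lemma \ref{lem:local}. Hence
$\E[e^{F_S(X)}]\le C^{|S|}$, and the sum is at most $(1+C\kappa/m)^T$.
\end{proof}

We record some elementary facts about $b$. For $x\ge0$ we have
$x^2/(2+x)\le b(x)\le x$, for $x\le0$ we have $b(x)\ge x^2/2$, and for $|x|\le1$
we have $|b(x)-x^2/2|\le|x|^3$. They imply
\begin{equation}\label{eq:mass}
 \gamma(e^{-hb})\asymp(1+h)^{-1/2}=\gamma(e^{-hx^2/2}),\qquad h\ge0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:twist}]
Admissibility is clear in both cases.

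For (i), \eqref{eq:mass} gives $\gamma(\psi_t)\asymp\gamma(e^{-h_tb})$, so it is
enough to show that $e^{-h_tb}\le C\psi_t/\delta$. The constant term of
\eqref{eq:repair} gives this if $h_t$ is bounded, or if
$h_tb(x)\ge\frac12\log(1+h_t)$. In the remaining case $h_t$ is large and
$x^2\le C(\log h_t)/h_t\le1$. Then
$a_tx^2/2-h_tb(x)\le h_t|x|^3+Cx^2\le C$, and the Gaussian term gives the bound.

For (ii), consider the convex body $W:=\{x:B_t(x)+|x|\le1\}$, which contains $0$
and lies in the unit ball. The Rogers--Shephard inequality gives
$\operatorname{vol}(W-W)\le4^d\operatorname{vol}W$. By John's theorem, the
symmetric body $W-W\supset W$ lies in an ellipsoid $\{x^\top H_tx\le1\}$ of
volume at most $d^{d/2}\operatorname{vol}(W-W)$; see \cite{schneider} for both
results. Write $\|x\|^2=x^\top H_tx$. Convexity gives $B_t(x)+|x|\ge\|x\|-1$,
and the term $j=\lfloor\|x\|\rfloor+1$ gives $\psi_t(x)\ge e^{-\|x\|-3/2}$. Thus
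$e^{-B_t(x)-|x|}\le e^{5/2}\psi_t(x)$. Finally,
$\gamma(\psi_t)\le\int\psi_t\le C\operatorname{vol}W\le C\gamma(e^{-B_t})$, with
constants depending only on $d$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs about the critical number of particles}\label{app:threshold}

From now on Assumption \ref{a:model} holds, $T$ is large, and constants may
depend on the model parameters. We first specialise Appendix \ref{app:lc} to the
$\psi$-APF.

\begin{lemma}\label{lem:apf}
For the filter \eqref{eq:apf} and arbitrary data:
\begin{enumerate}
\item $|\log r_{t,u}(x)-h_t(x^2/2-b(x))|\le C(1+x^2)$ for all $u>t$.
\item $(\log w_t)'\ge h_tb$ and $\bar w_t\le C(1+w_t)$.
\item $\pi_t$ is log-concave, and $|(\log\pi_t)'(x)|\le h_t+C(1+x)$ for $x\ge0$.
\item There is a constant $C_1$ such that
  $\pi_t(h_tb(x)+x^2>C_1\ell)\le T^{-3}$.
\end{enumerate}
\end{lemma}

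\begin{proof}
Part (i) follows from Lemma \ref{lem:ratio}, \eqref{eq:mass} and
$0\le a_t-h_t\le C$. In particular $r_{t,u}(0)\asymp1$.

By the proof of Lemma \ref{lem:mono}, $w_t/G_t$ is non-decreasing, which gives
the first claim of (ii). By that lemma with $f=K_{u,T+1}\one$, both $r_{t,u}$
and $w_t/r_{t,u}$ are non-decreasing. Hence $r_{t,u}\le C$ on $(-\infty,0]$ and
$r_{t,u}\le Cw_t$ on $[0,\infty)$.

Part (iii) follows from $\pi_t\propto p_te^{-h_tb}\beta_t$, Lemma
\ref{lem:messages}, and $0\le b'\le1$ on $[0,\infty)$. The bound on $\pi_t$ in
Lemma \ref{lem:ratio} and \eqref{eq:mass} give
$\pi_t(e^{c(h_tb+x^2)})\le C$ for a small $c>0$, and (iv) follows from Markov's
inequality.
\end{proof}

We will use the following observation twice. For fixed $c_0>0$, $x>0$ and large
$T$,
\begin{equation}\label{eq:scale}
 hb(x)+x^2\le C_1\ell\quad\text{and}\quad hx^2\ge c_0\ell^{3/2}
 \qquad\Longrightarrow\qquad x\asymp h\asymp\sqrt\ell.
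\end{equation}
Indeed, $x\le C\sqrt\ell$ gives $h\ge c\sqrt\ell$. Next,
$hx^2\le(2+x)C_1\ell$ gives $x\ge c\sqrt\ell$, and then
$h\le C_1\ell/b(x)\le C\sqrt\ell$.

Let $X_t:=Z_t-\hat z_t$ in case (G) and $X_t:=\hat z_t-Z_t$ in case (P), where
$Z$ is the latent path that generated the data. The conditional law of $X$ given
the data is $\pi$. We can therefore estimate smoothing probabilities by working
with the explicit law of $(Z,Y)$. The next two lemmas identify $c_*$ in this way.

\begin{lemma}\label{lem:upper}
For every $\epsilon>0$, we have
$\max_th_t(X_t)_+^2/2\le(c_*+\epsilon)\ell^{3/2}$ with probability tending to one.
\end{lemma}

\begin{proof}
\emph{Case (G).} Inverting \eqref{eq:mode} gives
\begin{equation}\label{eq:invert}
 \hat z_t-\nu=v\sum_u\phi^{|t-u|}(h_u-\alpha)\ge vh_t-C.
\end{equation}
Thus $X_t\le z-vh_t$, where $z:=\max_t(Z_t-\nu)+C$. Maximising over $h_t\ge0$
gives $h_t(X_t)_+^2/2\le2z_+^3/(27v)$. By a union bound, for every $\delta>0$ we
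have $z\le(1+\delta)\sqrt{2v\ell}$ with probability tending to one. The claim
follows, since $2(2v)^{3/2}/(27v)=c_*$.

\emph{Case (P).} Let $S_t:=(-Z_t)_+$ and
$N_t:=Y_t+\phi\sigma^{-2}\sum_{|u-t|=1}(Z_u)_+$. Given $Z_t=-s<0$, the variables
$Y_t$, $Z_{t-1}$ and $Z_{t+1}$ are independent, and the last two are
$N(\nu(1-\phi)-\phi s,\sigma^2)$. Conditionally, therefore,
$\E[e^{sY_t}]\le e$ and
\[
 \E\big[e^{s\phi\sigma^{-2}(Z_u)_+}\big]
 \le1+\exp\Big\{\frac{s\phi\nu(1-\phi)}{\sigma^2}
   -\frac{s^2\phi^2}{2\sigma^2}\Big\}\le C.
\]
It follows that $\E\exp\{\tau(S_t^2/(2v)+S_tN_t)\}$ is bounded for each
$0<\tau<1$. For every $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:budget}
 S_t^2/(2v)+S_tN_t\le(1+\delta)\ell\quad\text{and}\quad
 h_tb(X_t)+X_t^2\le C_1\ell\qquad\text{for all }t,
\end{equation}
where the second bound comes from Lemma \ref{lem:apf} (iv).

Assume \eqref{eq:budget}, and take $t$ with $X_t>0$ and
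$h_tX_t^2\ge c_*\ell^{3/2}$, as there is nothing to prove for other $t$. By
\eqref{eq:scale}, $X_t\asymp h_t\asymp\sqrt\ell$. Hence
$\hat z_t=\log h_t=O(\log\ell)$ and $X_t=S_t+O(\log\ell)$. For any $u$, either
$X_u\le1$ or $h_u\le C\ell$, and in both cases
$\hat z_u\le(Z_u)_++C\log\ell$. The non-zero off-diagonal entries of $\Omega$
equal $-\phi\sigma^{-2}$, so \eqref{eq:mode} gives $h_t\le N_t+C\log\ell$.
Consequently
\[
 \frac{h_tX_t^2}{2}\le\frac{S_t}{2}\Big((1+\delta)\ell-\frac{S_t^2}{2v}\Big)
   +O(\ell\log\ell).
\]
The first term is maximal at $S_t^2=2v(1+\delta)\ell/3$, where it equals
$c_*((1+\delta)\ell)^{3/2}$.
\end{proof}

For $r\in(0,1)$, define the data-dependent set of paths
\[
 \mathcal B_r:=\big\{x:\text{ for some }t,\ \min\{h_t,x_t\}\ge\ell^{1/4}
   \text{ and }h_tx_t^2/2\ge c_*(r\ell)^{3/2}\big\}.
\]

\begin{lemma}\label{lem:lower}
If $0<\epsilon<1-r$, then $\pi(\mathcal B_r^c)\le\exp(-T^{1-r-\epsilon})$ with
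probability tending to one.
\end{lemma}

\begin{proof}
Put $r':=r+\epsilon/2$ and $k:=\lceil\ell^{1/8}\rceil$. Since
$|\hat z_t|\le|Z_t|+|X_t|$, there is a constant $C_2$ such that the event
$\mathcal G:=\{\max_t|\hat z_t|\le C_2\sqrt\ell\}$ has probability tending to
one. This event depends only on the data. We construct events $E_t$, depending
on $(Z_u,Y_u)$ for $|u-t|\le k$, such that $E_t\cap\mathcal G$ implies
$X\in\mathcal B_r$.

\emph{Case (G).} Let $z:=\sqrt{2vr'\ell}$, and let $E_t$ be the event
\[
 Z_t\in[z,z+1],\qquad\log Y_t\in[z/3,z/3+1],\qquad
 Y_u\le e^{-C_2\sqrt\ell}\ \text{ for }0<|u-t|\le k.
\]
On $E_t\cap\mathcal G$, \eqref{eq:mode} gives $h_u\le\alpha$ for $0<|u-t|\le k$,
and $h_u\le C\sqrt\ell$ for all $u$. As $\phi^k\sqrt\ell\to0$, the identity in
\eqref{eq:invert} gives $\hat z_t=vh_t+O(1)$. Combining this with
$h_t=\alpha Y_te^{-\hat z_t}$ yields $vh_t+\log h_t=z/3+O(1)$. Hence
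$h_t\sim z/(3v)$, $X_t\sim2z/3$ and $h_tX_t^2/2\sim c_*(r'\ell)^{3/2}$.

\emph{Case (P).} Let $s:=\sqrt{2vr'\ell/3}$, and let $E_t$ be the event
\[
 Z_t\in[-s-1,-s],\qquad Y_t=\lceil s/v\rceil.
\]
The mode is bounded below for all data. Indeed, $\Omega$ has non-positive
off-diagonal entries and row sums at least $(1-\phi)^2/\sigma^2$. If the smallest
coordinate $\hat z_u$ is less than $\nu$, then \eqref{eq:mode} gives
$-e^\nu\le y_u-h_u\le(1-\phi)^2(\hat z_u-\nu)/\sigma^2$. Using this lower bound
for the neighbours of $t$ in \eqref{eq:mode}, we obtain
$h_t+C(\log h_t)_+\ge Y_t-C$. On $E_t$, therefore, $h_t\ge(1-o(1))s/v$ and
$X_t\ge s$, so that $h_tX_t^2/2\ge(1-o(1))c_*(r'\ell)^{3/2}$.

\emph{The probability of $E_t$.} Let $n_0:=\lceil\ell^2\rceil$. Condition on
$(Z_u,Y_u)$ for $u\le t-n_0$, and suppose $|Z_{t-n_0}-\nu|\le T$. Since
$\phi^{n_0-k}T\to0$, the states $Z_u$ with $|u-t|\le k$ are then jointly Gaussian
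with means $\nu+o(1)$ and variances $v-o(1)$.

In case (G), the condition on $Z_t$ has probability $T^{-r'-o(1)}$. Given such a
value of $Z_t$, all these states are $O(\sqrt\ell)$ with probability at least
$1/2$. The logarithm of a Gamma variable has an exponential left tail, so each of
the $2k+1$ conditions on the observations then has probability at least
$e^{-C\sqrt\ell}$. Their product is $T^{-o(1)}$. In case (P), the condition on
$Z_t$ has probability $\exp\{-s^2/(2v)+o(\ell)\}$, and the condition on $Y_t$
then has probability $\exp\{-s^2/v-O(\sqrt\ell\log\ell)\}$. In both cases, $E_t$
has conditional probability at least $T^{-r'-o(1)}$.

Apply this successively at the times $t=2jn_0$ with
$1\le j\le T/(2n_0)-1$. We obtain
\[
 \E[\pi(\mathcal B_r^c)\one_{\mathcal G}]=\P(X\notin\mathcal B_r,\ \mathcal G)
 \le\exp(-T^{1-r'-o(1)})+2Te^{-T^2/(2v)},
\]
and Markov's inequality completes the proof.
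\end{proof}

The particles do not reach $\mathcal B_r$ unless there are very many of them.
Each particle is generated from \eqref{eq:apf} with one standard Gaussian
variate. Suppose that all these variates have modulus at most $R$. The proposal
variances are at most $\min\{v,1/h_t\}$. By induction on $t$, all particles then
have modulus at most $R\sqrt v/(1-\phi)$, and so
\begin{equation}\label{eq:confine}
 \sqrt{h_t}\,|X_t^{(i)}|\le R\big(1+C_3h_t^{-1/2}\big)
 \quad\text{for all }t\text{ and }i,\qquad
 C_3:=\frac{\sqrt v}{\sigma^2(1-\phi)}.
\end{equation}
If at most $N$ variates are drawn, \eqref{eq:confine} fails with probability at
most $2Ne^{-R^2/2}$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For (i), we may assume $\epsilon<1-r$. Let $r':=r+\epsilon/3$ and
$R^2/2:=c_*(r\ell)^{3/2}+2\ell$. With probability at least $1-2/T$,
\eqref{eq:confine} holds. Then every particle at a time with $h_t\ge\ell^{1/4}$
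satisfies $h_t(X_t^{(i)})^2/2\le(1+o(1))c_*(r\ell)^{3/2}$. No trajectory belongs
to $\mathcal B_{r'}$, and so $U=\zeta(\one_{\mathcal B_{r'}^c})$. By
\eqref{eq:proper} and Markov's inequality,
\begin{equation}\label{eq:small}
 \P\big(U/L>T\pi(\mathcal B_{r'}^c)\bigm|Y_{1:T}\big)\le3/T,
\end{equation}
uniformly over the stated range of $m$. Lemma \ref{lem:lower} gives
$\pi(\mathcal B_{r'}^c)\le\exp(-T^{1-r-2\epsilon/3})$ with probability tending to
one, which proves (i).

For (ii), Lemma \ref{lem:apf} (i) gives
$\log\bar w_t(x)\le h_tx_+^2/2+C(1+x^2)$. By Lemma \ref{lem:upper} and Lemma
\ref{lem:apf} (iv), $\sum_t\bar w_t(X_t)\le m/T$ with probability tending to
one. Apply \eqref{eq:l1} with $\delta=1/T$, and average over the data.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mcmc}]
Let $R^2:=2\log(TN_T)$. Let $A$ consist of the pairs $(\theta,z)$ whose recentred
coordinates satisfy the bounds \eqref{eq:confine}, with $\hat z$, $h_t$ and $C_3$
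computed at $\theta$. All the returned pairs lie in $A$ with probability at least
$1-2/T$. For fixed $\theta$ and large $T$, the section of $A$ at $\theta$ is
disjoint from $\mathcal B_{1/2}$, so $\P((\theta,Z)\in A\mid\theta)\to0$ by Lemma
\ref{lem:lower}. The expected posterior probability of $A$ is the prior average
of this quantity, and tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:others}]
For the bootstrap filter in the original coordinates,
$r_{s,u}(z_s)=p(z_s\mid Y_{1:u-1})/p(z_s\mid Y_{1:s-1})$. A density on $\R$ is
bounded by the integral of the modulus of its derivative, so
\[
 \E\Big[\sup_{z_s}p(z_s\mid Y_{1:u-1})\Big]
 \le\E\big|\partial_{z_s}\log p(Z_{1:T},Y_{1:u-1})\big|\le C.
\]
Also $\E[\one_{\{|Z_s|\le T\}}/p(Z_s\mid Y_{1:s-1})]=2T$. By Markov's inequality
and a union bound, with probability tending to one the numerator of
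$r_{s,u}(Z_s)$ is at most $T^3$ and its denominator is at least $T^{-3}$, for all
$s<u$. Then $\sum_t\bar w_t(Z_t)\le T^7$, and (i) follows from \eqref{eq:l1} with
$\delta=1/T$.

For (ii), let $c':=c_*\sqrt{1-\phi^2}$, which is $c_*$ with $\sigma^2$ in place of
$v$. Choose $r<r'<1$ such that $\log m\le c'(r\ell)^{3/2}$ for large $T$. For a
path $z$, let $\xi_t(z)$ be $z_t$ standardised by its proposal given $z_{t-1}$.
Let $A:=\{z:\max_t\xi_t(z)^2/2\le\log m+2\ell\}$. With probability at least
$1-2/T$, all ancestral paths lie in $A$. By \eqref{eq:proper}, which holds for
this filter too, it is enough to show that $\P(Z\in A)\to0$.

Suppose $|Z_{t-1}-\nu|\le1$. The mode and curvature of the proposal satisfy
\eqref{eq:mode} for a single state with bounded prior mean and prior variance
$\sigma^2$, and the proposal variance is at most the inverse of this curvature.
Take the event $E_t$ from the proof of Lemma \ref{lem:lower}, with $\sigma^2$ in
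place of $v$ and no conditions at times $u\ne t$. By the same calculation, it has
probability at least $T^{-r'-o(1)}$ given the past, and it forces
$\xi_t(Z)^2/2\ge(1-o(1))c'(r'\ell)^{3/2}$. By the ergodic theorem, there are at
least $cT$ times with $|Z_{t-1}-\nu|\le1$, with probability tending to one. Hence
$\P(Z\in A)\le o(1)+(1-T^{-r'-o(1)})^{cT}\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs about the limit law}\label{app:limit}

Let $c_0:=c_*/8$, $m_0:=\exp(c_0\ell^{3/2})$ and $k:=\lceil\ell^{1/8}\rceil$. For
real $n\ge m_0$, define
\[
 D(n):=\sum_t\pi_t(w_t>n),\qquad
 \Delta(n):=\sum_t\pi_t\Big(\min\Big\{\frac{w_t}{n},\frac{n}{w_t}\Big\}\Big).
\]
The first sum measures the mass that $n$ particles miss. The second measures the
mass with weights comparable to $n$, which is what makes the estimator
fluctuate. By Lemma \ref{lem:apf} (ii), each $w_t$ is strictly increasing and
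unbounded. It is also continuous, and so are $D$ and $q$.

\begin{lemma}\label{lem:slow}
For large $T$, arbitrary data and all $n\ge m_0$,
\[
 \Delta(n)\le C\ell^{-1/2}D(n)+2T^{-2}
 \qquad\text{and}\qquad
 q(n)\le2e^{-D(n)/(2k)}+T^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $t$, and write $d_t:=\pi_t(w_t>n)$. Define $0<x_0<x_1$ by $w_t(x_0)=nT^{-3}$
and $w_t(x_1)=n$. Call $t$ \emph{active} if $h_tb(x_0)+x_0^2\le C_1\ell$. If $t$
is not active, then $\pi_t(x>x_0)\le T^{-3}$ by Lemma \ref{lem:apf} (iv). In that
case $d_t\le T^{-3}$, and $t$ contributes at most $2T^{-3}$ to $\Delta(n)$.

Suppose $t$ is active. Lemma \ref{lem:apf} (i) gives
$h_tx_0^2/2\ge c_0\ell^{3/2}-C\ell$, so $x_0\asymp h_t\asymp\sqrt\ell$ by
\eqref{eq:scale}. By Lemma \ref{lem:apf} (ii), $(\log w_t)'\ge c\ell$ on
$[x_0,\infty)$. Therefore $x_1-x_0\le C$ and
\[
 \min\{w_t(x)/n,\ n/w_t(x)\}\le e^{-c\ell|x-x_1|}\qquad\text{for }x\ge x_0.
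\]
The density $\pi_t$ varies much more slowly. By Lemma \ref{lem:apf} (iii),
$|(\log\pi_t)'|\le C\sqrt\ell$ on $[x_1,x_1+1]$. Together with log-concavity, this
gives
\begin{equation}\label{eq:hazard}
 d_t\ge c\,\ell^{-1/2}\pi_t(x_1)\qquad\text{and}\qquad
 \pi_t(x)\le\pi_t(x_1)e^{C\sqrt\ell\,|x-x_1|}\quad\text{for all }x.
\end{equation}
Hence $t$ contributes at most
$T^{-3}+C\pi_t(x_1)/\ell\le T^{-3}+C\ell^{-1/2}d_t$ to $\Delta(n)$. This proves
the first bound.

For the second, let $X\sim\pi$. This is a Markov chain, with transition density
proportional to $N(x';\phi x,\sigma^2)F(x')$, where $F=e^{-h_tb}\beta_t$ is
log-concave. Let $X'$ and $\tilde X'$ be steps from $x$ and from $\tilde x>x$,
and put $\delta:=\phi(\tilde x-x)$. The likelihood ratio of $\tilde X'$ to $X'$ is
non-decreasing. That of $\tilde X'-\delta$ to $X'$ is proportional to
$F(x'+\delta)/F(x')$, which is non-increasing. Under the quantile coupling,
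therefore, $0\le\tilde X'-X'\le\delta$, and $k$ steps contract distances by the
factor $\phi^k$.

Let $t>k$ and $x^2\le C_1\ell$. Couple the chain started from $x$ at time $t-k$
with $X$. If $t$ is active, Lemma \ref{lem:apf} (iv) and \eqref{eq:hazard} give
\[
 \pi(X_t>x_1\mid X_{t-k}=x)
 \ge\pi_t\big(x'>x_1+2\phi^k\sqrt{C_1\ell}\,\big)-T^{-3}\ge d_t/2-T^{-3},
\]
because $\phi^k\ell\to0$. The resulting bound is trivial if $t$ is not active.
Choose a residue class of times modulo $k$ on which $\sum d_t\ge D(n)/k$. By the
Markov property, the probability that $w_t(X_t)\le n$ and $X_t^2\le C_1\ell$ at
all times of this class is at most
$\prod(1-d_t/2+T^{-3})\le2e^{-D(n)/(2k)}$. The conditions $X_t^2\le C_1\ell$ fail
with total probability at most $T^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Suppose first that $m\le m_0$. By \eqref{eq:small} with $r=1/4$ and Lemma
\ref{lem:lower}, $U/L\to0$ uniformly over these $m$. On $\mathcal B_{1/2}$, Lemma
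\ref{lem:apf} (i) and $b(x)\le x$ show that
$\log w_t(x_t)\ge(1-o(1))c_*(\ell/2)^{3/2}>\log m_0$ for some $t$. Hence
\begin{equation}\label{eq:q0}
 q(m)\le q(m_0)\le\pi(\mathcal B_{1/2}^c)\to0\qquad\text{in probability}.
\end{equation}

Now let $m>m_0$. The bounds below are uniform in $m$ and in the data. For
$n\ge m$, let $A_n:=\{x:w_t(x_t)\le n\text{ for all }t\}$. The indicator of
$\{w_t>n\}$ is non-decreasing, so Lemma \ref{lem:mono} (ii) gives
\begin{equation}\label{eq:unseen}
 \P\big(U\ne\zeta(\one_{A_n})\big)\le m\sum_t\eta_t(w_t>n)
 =\sum_t\pi_t\Big(\frac{m}{w_t}\one_{\{w_t>n\}}\Big)\le\Delta(n).
\end{equation}

If $D(m)>\ell^{1/4}$, choose $n>m$ with $D(n)=\ell^{1/4}$. Lemma \ref{lem:slow}
gives $\Delta(n)\to0$ and $q(m)\le q(n)\to0$. Since $\zeta(\one_{A_n})/L$ has mean
$q(n)$, \eqref{eq:unseen} shows that $U/L\to0$ as well.

If $D(m)\le\ell^{1/4}$, then $\Delta(m)\le C\ell^{-1/4}$. By Lemma
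\ref{lem:apf} (ii),
\[
 \int_{A_m}\frac1m\sum_t\bar w_t(x_t)\,\pi(\ud x)
 \le C\Big(\frac Tm+\Delta(m)\Big)\le C\ell^{-1/4}.
\]
The set $A':=A_m\cap\{\sum_t\bar w_t(x_t)\le\ell^{-1/8}m\}$ therefore satisfies
$\pi(A_m\setminus A')\le C\ell^{-1/8}$. Lemma \ref{lem:var} gives
$\Var(\zeta(\one_{A'})/L)\le\exp(\ell^{-1/8})-1$. Using \eqref{eq:proper} on
$A_m\setminus A'$, we obtain
$\E|\zeta(\one_{A_m})/L-q(m)|\le C\ell^{-1/16}$. The claim follows from
\eqref{eq:unseen} with $n=m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuning}]
The function $q$ is continuous and tends to one at infinity. By \eqref{eq:q0},
with probability tending to one there is $n>m_0$ with $q(n)=\varrho$. For large
$T$, the second bound of Lemma \ref{lem:slow} forces $D(n)\le\ell^{1/4}$, and the
first then gives $\Delta(n)\to0$. With $m:=\lceil n\rceil\le2n$, we have
$0\le q(m)-\varrho\le2\Delta(n)$. Theorem \ref{thm:limit} now proves (i).

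For (ii), fix $\epsilon>0$. On the event $\{q(m)\ge\epsilon\}$, Theorem
\ref{thm:limit} applied to $U$ and $U'$ shows that
$\P(|\log U-\log U'|>\delta\mid Y_{1:T})\to0$ in probability. The hypothesis thus
implies $\P(q(m)\ge\epsilon)\to0$. So $q(m)\to0$ in probability, and by the
theorem $U/L\to0$ in probability.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{adh} C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain
Monte Carlo methods. \emph{J. R. Stat. Soc. Ser. B}, 72:269--342, 2010.

\bibitem{alv} C.~Andrieu, A.~Lee and M.~Vihola. Uniform ergodicity of the
iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24:842--872, 2018.

\bibitem{berard} J.~B\'erard, P.~Del~Moral and A.~Doucet. A lognormal central
limit theorem for particle approximations of normalizing constants.
\emph{Electron. J. Probab.}, 19, 2014.

\bibitem{cerou} F.~C\'erou, P.~Del~Moral and A.~Guyader. A nonasymptotic theorem
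for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. Henri Poincar\'e
Probab. Stat.}, 47:629--649, 2011.

\bibitem{cd} S.~Chatterjee and P.~Diaconis. The sample size required in
importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.

\bibitem{ct} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.},
34:251--270, 1973.

\bibitem{delmoral} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{dmo} R.~Douc, E.~Moulines and J.~Olsson. Long-term stability of
sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl.
Probab.}, 24:1767--1802, 2014.

\bibitem{dga} A.~Doucet, S.~Godsill and C.~Andrieu. On sequential Monte Carlo
sampling methods for Bayesian filtering. \emph{Stat. Comput.}, 10:197--208, 2000.

\bibitem{dpdk} A.~Doucet, M.~K. Pitt, G.~Deligiannidis and R.~Kohn. Efficient
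implementation of Markov chain Monte Carlo when using an unbiased likelihood
estimator. \emph{Biometrika}, 102:295--313, 2015.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its
Applications}, volume II. Wiley, second edition, 1971.

\bibitem{gjl} P.~Guarniero, A.~M. Johansen and A.~Lee. The iterated auxiliary
particle filter. \emph{J. Amer. Statist. Assoc.}, 112:1636--1647, 2017.

\bibitem{heng} J.~Heng, A.~N. Bishop, G.~Deligiannidis and A.~Doucet. Controlled
sequential Monte Carlo. \emph{Ann. Statist.}, 48:2904--2929, 2020.

\bibitem{hesterberg} T.~Hesterberg. Weighted average importance sampling and
defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.

\bibitem{ksc} S.~J. Koopman, N.~Shephard and D.~Creal. Testing the assumptions
behind importance sampling. \emph{J. Econometrics}, 149:2--11, 2009.

\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}.
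American Mathematical Society, 2001.

\bibitem{lhv} F.~Lindsten, J.~Helske and M.~Vihola. Graphical model inference:
sequential Monte Carlo meets deterministic approximations. In \emph{Advances in
Neural Information Processing Systems 31}, 2018.

\bibitem{park} J.~Park. Scalable simulation-based inference for implicitly
defined models using a metamodel for Monte Carlo log-likelihood estimator.
arXiv:2311.09446.

\bibitem{ps} M.~K. Pitt and N.~Shephard. Filtering via simulation: auxiliary
particle filters. \emph{J. Amer. Statist. Assoc.}, 94:590--599, 1999.

\bibitem{ptsk} M.~K. Pitt, M.-N. Tran, M.~Scharth and R.~Kohn. On the existence
of moments for high dimensional importance sampling. arXiv:1307.7975.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski
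Theory}. Cambridge University Press, second edition, 2014.

\bibitem{sherlock} C.~Sherlock, A.~H. Thiery, G.~O. Roberts and J.~S. Rosenthal.
On the efficiency of pseudo-marginal random walk Metropolis algorithms.
\emph{Ann. Statist.}, 43:238--275, 2015.

\bibitem{vhf} M.~Vihola, J.~Helske and J.~Franks. Importance sampling type
estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scand.
J. Stat.}, 47:1339--1376, 2020. arXiv:1609.02541.

\bibitem{whiteley} N.~Whiteley. Stability properties of some particle filters.
\emph{Ann. Appl. Probab.}, 23:2500--2537, 2013.

\bibitem{whiteley-w} N.~Whiteley. Dimension-free Wasserstein contraction of
nonlinear filters. \emph{Stochastic Process. Appl.}, 135:31--50, 2021.

\end{thebibliography}

\end{document}
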